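# A Self-Calibrating Pose Filter on SE(3) with Guaranteed Transient and Steady-state Performance under Constant Bias in Every Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pose filter on $\mathbb{SE}(3)$ with prescribed performance is proposed for a rigid body that measures two reference vectors, one landmark, and its angular and translational velocities. Every measurement may carry an unknown constant bias and bounded noise. The filter combines a barrier correction with a least-squares calibration of fixed dimension, which must be solved globally. Without noise, it recovers the pose and all biases in finite time from every initial estimate, provided that the angular velocity is not confined to a line. If it is so confined, no estimator can separate the position from an unknown landmark bias.

For the noisy case, assume that the angular velocity and landmark range are bounded, that the angular velocity departs from every line by $\sigma$ on one time window, and that the noise amplitude $\varepsilon$ is at most a small multiple of $\sigma$. From one window later, the attitude and position errors exceed their prescribed envelopes by at most $O(\varepsilon/\sigma)$ and $O(\varepsilon/\sigma+\varepsilon/(t\sigma^{3/2}))$, and the gyro bias error is $O(\varepsilon+\varepsilon/(t\sqrt\sigma))$. For this sensor set and small $\sigma$, no estimator can improve these orders while they are below one.

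**Index Terms.** Pose estimation, nonlinear observer, SE(3), prescribed performance, sensor bias, self-calibration, minimax error.

## I. Introduction

Aerial, underwater and space vehicles need their attitude and position, together called the pose. Two non-collinear reference vectors determine the attitude algebraically [2], and one landmark then determines the position. Low-cost sensors are noisy and biased, and the algebraic solution inherits both defects. Nonlinear filters attenuate the noise by fusing it with velocity measurements [3].

Hybrid observers on $\mathbb{SE}(3)$ achieve global exponential convergence of the pose and velocity bias [4], as do continuous observers that evolve in the ambient matrix space [5]. Recent work covers broader classes of systems on groups [6], scalar measurements [7] and stochastic velocity noise [8]. The biases estimated in these works are those of the velocity inputs.

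Prescribed performance requires the error to stay inside an envelope chosen by the user [9], [10]. Hashim, Brown and McIsaac [1] brought this requirement to $\mathbb{SE}(3)$. Their theorems give envelope bounds and asymptotic convergence of the pose from almost every initial condition. Their sensor model and simulations include bias and noise in every measurement. Their theorems, however, assume that noise is absent and that the vector and landmark measurements are unbiased, so that the true pose is algebraically available at each instant.

Biased vector sensors have been studied for attitude estimation and calibration [11]–[16]. The closest convergence results are those of Grip et al. [12] and of Martin and Sarras [13]. The latter treat a biased gyro and one biased vector sensor under persistent excitation. The biases of a nine-axis inertial unit are estimated adaptively in [15], and local observability of a larger magnetometer model is checked numerically in [16]. A landmark bias acts like an unknown lever arm, whose calibration is known to require rotation about more than one axis [17]. We know of no earlier global pose guarantee with all these sensors biased, nor of matching bounds on the attainable accuracy.

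This paper treats the full sensor model of [1] with constant biases. Its contributions are as follows.

1) In the setting of [1], the envelopes are respected from every initial estimate inside them, including half-turn errors. The pose and velocity biases become exact at a prescribed time.

2) With every sensor biased and no noise, the pose and all biases become exact in finite time whenever the angular velocity is not confined to a line. This condition can be read from the gyro, need not persist, and is necessary when the landmark bias is unknown.

3) With bounded motion and noise that is small relative to the excitation, the true errors are bounded explicitly in terms of noise, excitation and elapsed time. For two vectors and one landmark under weak excitation, these bounds are optimal up to constants while they are below one. They reveal a transient of order $\varepsilon/(t\sigma^{3/2})$ in position that has no counterpart in attitude.

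Several ingredients are borrowed. The calibration residuals follow [11], [14], [15], and estimation by minimizing a residual follows [18]. The barrier gain comes from funnel control [10], and the decaying offset is a group version of the shifting idea in [19]. The lower bounds use the two-point method of optimal recovery [20]. The new elements are the global stability estimates for the calibration and the motions showing that they are sharp.

Section II fixes notation, and Section III formulates the problem. Section IV presents the filter and its analysis. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries and Mathematical Identities

The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. We use $[\alpha]_\times\beta=\alpha\times\beta$, the inverse map $\mathbf{vex}$, and $\mathcal P_a(A)=(A-A^\top)/2$. For $R\in\mathbb{SO}(3)$, let $\|R\|_I=\frac14\mathrm{Tr}\{\mathbf I_3-R\}$. Then

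$$\|R\|_I=\tfrac14\|R-\mathbf I_3\|_2^2,\qquad \|\mathbf{vex}(\mathcal P_a(R))\|^2=4\|R\|_I(1-\|R\|_I). \tag{1}$$

If $A\in\mathbb R^{3\times2}$ has smaller singular value $s$ and $R,R'\in\mathbb{SO}(3)$, then

$$\|[\alpha]_\times A\|\ge s\|\alpha\|,\qquad \|(R-R')A\|\ge s\|R-R'\|_2. \tag{2}$$

Indeed, for $s>0$ the range of $A$ contains a unit vector orthogonal to any given axis, and this vector equals $Av$ with $\|v\|\le1/s$. Take the axis to be $\alpha$, or the axis of $R'^\top R$.

A pose $\boldsymbol T\in\mathbb{SE}(3)$ is written $(R,P)$, with product $(R_1R_2,P_1+R_1P_2)$. Set $|\boldsymbol T|_R=\|R\|_I^{1/2}$ and $|\boldsymbol T|_P=\|P\|$. Both are subadditive under products and invariant under inversion, and

$$|\boldsymbol T_1\boldsymbol T_2^{-1}|_R=\tfrac12\|R_1-R_2\|_2,\qquad |\boldsymbol T_1\boldsymbol T_2^{-1}|_P=\|R_1^\top P_1-R_2^\top P_2\|. \tag{3}$$

The constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the quantities $\omega$, $r$ and $\|p\|$ introduced below. The filter's update period is chosen by the user and serves as the unit of time.

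## III. Problem Formulation with Prescribed Performance

### A. Pose Kinematics and Measurements

The pose $\boldsymbol T=(R,P)$ obeys

$$\dot R=R[\Omega]_\times,\qquad \dot P=RV. \tag{4}$$

Two known non-collinear inertial vectors and one known landmark $p$ are observed. Apply the same Gram–Schmidt combination to the inertial vectors and to their unnormalized measurements. The inertial vectors then form a matrix $U=[u_1,u_2]$ with $U^\top U=\mathbf I_2$. Put $u_3=u_1\times u_2$. Where convenient, the inertial axes are rotated so that $u_1,u_2,u_3$ is the standard basis, which changes no norm.

With $X=R^\top U$ and $z=R^\top(p-P)$, the measurements are

$$\begin{aligned}Y&=X+B+N, & y&=z+b_L+n_L,\\ \Omega_m&=\Omega+b_\Omega+n_\Omega, & V_m&=V+b_V+n_V.\end{aligned} \tag{5}$$

The biases $B\in\mathbb R^{3\times2}$ and $b_L,b_\Omega,b_V\in\mathbb R^3$ are unknown constants. By (4),

$$\dot X=-[\Omega]_\times X,\qquad \dot z=-\Omega\times z-V. \tag{6}$$

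**Assumption 1.** All signals are measurable, $V$ is locally bounded, $\|\Omega\|\le\omega$ and $\|z\|\le r$, where $\omega,r>0$. Each of the four noises has norm at most $\varepsilon$, and $N,n_L$ are locally Lipschitz. Finally, $\|B\|,\|b_L\|\le\bar b$ for some $\bar b\in[0,\infty]$.

Of these bounds the filter uses only $\bar b$, and $\bar b=\infty$ is allowed. No result depends on the Lipschitz constants of the noise.

We say that $\Omega$ is *confined to a line* on an interval if $\Omega\times v$ is almost everywhere constant there for some unit vector $v$. The line need not pass through the origin. To quantify this, let $I_j=[j-1,j]$ and define

$$|f|_j=\min_{c_0,c_1}\Big\|\int_{j-1}^tf-c_0-c_1t\Big\|_{L^2(I_j)},\qquad \sigma_j=\min_{\|v\|=1}|\Omega\times v|_j. \tag{7}$$

The seminorm $|\cdot|_j$ vanishes exactly on constants, and

$$|f|_j\le\|f\|_{L^2(I_j)},\qquad |\dot f|_j\le\|f\|_{L^2(I_j)}. \tag{8}$$

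Hence $\sigma_j\le\omega$, and $\sigma_j=0$ exactly when $\Omega$ is confined to a line on $I_j$. Let $\sigma_j^m$ be defined in the same way from $\Omega_m$. Its square is the least eigenvalue of a computable $3\times3$ matrix, and $|\sigma_j^m-\sigma_j|\le\varepsilon$ whatever the gyro bias.

The next lemma describes the attitudes at which a wrong vector calibration can look correct.

**Lemma 1.** *Let $D\in\mathbb R^{3\times2}$ have singular values $\delta\ge\delta_2$ with $\delta\lesssim1$, and put $\kappa=|1-\delta^2/4|^{1/2}$. There is a set $\mathcal Z$ of at most eight matrices, depending only on $D$ and $U$, with the following property. If $R\in\mathbb{SO}(3)$ and $\|(R^\top U+D)^\top(R^\top U+D)-\mathbf I_2\|\le\eta$, then*

$$\mathrm{dist}(RD,\mathcal Z)\lesssim h(\eta),\qquad h(\eta)=\eta+\sqrt{\eta\delta}. \tag{9}$$

*If $\delta_2\le\delta/2$ and $\kappa>0$, then (9) also holds with $h(\eta)=\eta/\kappa$.*

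**Proof.** See Appendix A.

### B. Prescribed Performance

For a pose $(R,P)$, let $\boldsymbol e(R,P)=[\|R\|_I^{1/2},P^\top]^\top$. The error of an estimate $\hat{\boldsymbol T}=(\hat R,\hat P)$ is

$$\boldsymbol e(t)=\boldsymbol e(\hat{\boldsymbol T}\boldsymbol T^{-1})=[\|\tilde R\|_I^{1/2},\tilde P^\top]^\top,\qquad \tilde R=\hat RR^\top,\quad \tilde P=\hat P-\tilde RP. \tag{10}$$

This is the error of [1, Theorem 1], except for the square root in the first entry, which makes that entry a distance.

The user prescribes continuous envelopes $\xi_1,\dots,\xi_4$ with positive infima, for example $\xi_i(t)=(\xi_i^0-\xi_i^\infty)e^{-\ell_it}+\xi_i^\infty$. The objective is $|\boldsymbol e_i(t)|<\xi_i(t)$, up to the excess that the sensors make unavoidable.

## IV. Self-Calibrating Pose Filter on SE(3) with Prescribed Performance

The bias estimates are zero on $[0,1)$. They are updated at $t=1,2,\dots$ and held between updates. The pose estimate evolves continuously.

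### A. Bias Calibration

For trial values $\hat B,\hat b_\Omega,\hat b_L,\hat b_V$, define the residuals

$$\begin{aligned}G&=(Y-\hat B)^\top(Y-\hat B)-\mathbf I_2,\\ \dot\Psi+\Psi&=\dot Y+[\Omega_m-\hat b_\Omega]_\times(Y-\hat B), & \Psi(0)&=0,\\ \dot\psi+\psi&=\dot y+(\Omega_m-\hat b_\Omega)\times(y-\hat b_L)+V_m-\hat b_V, & \psi(0)&=0.\end{aligned} \tag{11}$$

No measurement is differentiated, because $\Psi-Y$ and $\psi-y$ obey derivative-free equations. At time $k$, let $j_k\le k$ be the first index that maximizes $\sigma_j^m$, and put

$$J_k(f)=\int_{I_{j_k}}\|f\|^2+\frac1k\int_0^k\|f\|^2. \tag{12}$$

The update has two stages.

1. Choose $(\hat B,\hat b_\Omega)$ to minimize $J_k(\Psi)+J_k(G)$ subject to $\|\hat B\|\le\bar b$.
2. With this $\hat b_\Omega$, choose $(\hat b_L,\hat b_V)$ to minimize $J_k(\psi)$ subject to $\|\hat b_L\|\le\bar b$.

Ties are resolved in favour of the smallest $\|\hat B\|$ and $\|\hat b_L\|$, respectively. Both costs are polynomials whose coefficients come from a fixed number of linear filters and integrators, so no measurement history is stored.

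Write the calibration errors as

$$D=B-\hat B,\qquad \beta=b_\Omega-\hat b_\Omega,\qquad d=b_L-\hat b_L,\qquad \gamma=b_V-\hat b_V,$$

and for $\sigma>0$ set

$$\Gamma(t)=1+\frac1{t\sqrt\sigma}.$$

**Lemma 2.** *Let Assumption 1 hold with $\varepsilon\le c$, and let $k\ge1$. Both minimizations at time $k$ have solutions, and the following hold.*

*(a) $\|D\|,\|d\|\le2\bar b$ and $\|\beta\|\lesssim\sqrt\varepsilon$.*

*(b) Let $\varepsilon=0$. If $\Omega$ is not confined to a line on $[0,k]$, or if $B=0$ and $b_L=0$, then $D,\beta,d,\gamma$ all vanish.*

*(c) If $\sigma_j\ge\sigma>0$ for some $j\le k$ and $\varepsilon\le c\sigma$, then*

$$\|D\|+\|\gamma\|\lesssim\varepsilon/\sigma,\qquad \|\beta\|\lesssim\varepsilon\Gamma(k),\qquad \|d\|\lesssim\varepsilon\Gamma(k)/\sigma.$$

**Proof.** See Appendix B.

**Remark 1.** The second stage is convex. The first minimizes a nonconvex quartic in nine unknowns, and we assume that it is solved globally. The proofs of (a) and (c) use only that the chosen point is feasible and has cost $O(\varepsilon^2)$. Without noise, the next proposition reduces the first stage to linear equations.

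**Proposition 1.** *Let $\varepsilon=0$, and let $\Omega$ not be confined to a line on $[0,k]$. Consider the equations $Y^\top\hat B+\hat B^\top Y-\Sigma=Y^\top Y$ on $[0,k]$, which are linear in $\hat B$ and in a constant symmetric matrix $\Sigma$. They have a unique solution, and it has $\hat B=B$. With this $\hat B$, the linear equation $\Psi\equiv0$ has the unique solution $\hat b_\Omega=b_\Omega$.*

**Proof.** The pair $(B,B^\top B-\mathbf I_2)$ is a solution. For any solution, the symmetric part of $X^\top D$ is constant. Write $RD$ as its upper block $F=X^\top D$ and its last row $f^\top$. Then $F=F_0+\lambda(t)\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ with $F_0$ constant, and $D^\top D-F^\top F=ff^\top$.

Thus $\lambda(t)$ is a root of the fixed monic quartic $\det(D^\top D-F^\top F)$. Being continuous, it is constant. Then $ff^\top$ is constant, and so is $f$ by continuity. Differentiating $RD$ gives $[\Omega]_\times D=0$, whence $D=0$. Finally, $\Psi\equiv0$ now reads $[\beta]_\times X=0$, which forces $\beta=0$. ∎

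### B. Pose Filter with Prescribed Performance

On $[k,k+1)$, let $X_c=Y-\hat B$ and reconstruct $\boldsymbol T_c=(R_c,R_cx_c)$ from

$$R_c^\top U=X_c(X_c^\top X_c)^{-1/2},\qquad x_c=R_c^\top p-(y-\hat b_L). \tag{13}$$

From the first instant at which $\|X_c^\top X_c-\mathbf I_2\|\ge1/2$, hold $R_c$ constant until $k+1$. If that instant is $k$ itself, use $R_c=\mathbf I_3$.

Fix $k_w>0$ and $w\in(0,1/2]$. The internal state $\boldsymbol T_f=(R_f,R_fx_f)$ starts at $\boldsymbol T_f(k)=\boldsymbol T_c(k)$. With $Q=R_c^\top R_f$ and $\tilde x=x_f-x_c$, it obeys

$$\begin{aligned}\dot R_f&=R_f[\Omega_m-\hat b_\Omega-W_\Omega]_\times, & W_\Omega&=\frac{k_w\,\mathbf{vex}(\mathcal P_a(Q))}{w^2-\|Q\|_I},\\ \dot x_f&=-(\Omega_m-\hat b_\Omega)\times x_f+V_m-\hat b_V-W_V, & W_V&=\frac{k_w\tilde x}{w^2-\|\tilde x\|^2}.\end{aligned} \tag{14}$$

Let $\hat{\boldsymbol T}(0)$ be the user's initial estimate, and for $k\ge1$ let $\hat{\boldsymbol T}(k)$ be the left limit of the output. Write

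$$\boldsymbol S_k=\hat{\boldsymbol T}(k)\boldsymbol T_c(k)^{-1}=(\exp[\alpha_k]_\times,s_k),\qquad \|\alpha_k\|\le\pi,$$

with either choice of $\alpha_k$ at a half turn. The output on $[k,k+1)$ is

$$\hat{\boldsymbol T}=\boldsymbol S\,\boldsymbol T_f,\qquad \boldsymbol S(t)=\big(\exp[\theta(t)\alpha_k]_\times,\ \theta(t)s_k\big),\qquad \theta(t)=\max\Big\{0,\,1-\frac{t-k}{\tau_k}\Big\}. \tag{15}$$

Here $\tau_k=1$ for $k\ge1$. The parameters $w$ and $\tau_0\in(0,1]$ are chosen so that, for every $i$,

$$2w\le\inf_t\xi_i(t),\qquad |\boldsymbol e_i(\boldsymbol S(t))|+w\le\xi_i(t)\quad\text{for }0\le t<1. \tag{16}$$

This is possible whenever the measured initial error lies inside the envelopes, that is, $|\boldsymbol e_i(\boldsymbol S_0)|<\xi_i(0)$. Indeed, each $|\boldsymbol e_i(\boldsymbol S(t))|$ is nonincreasing on $[0,1)$ and vanishes from $\tau_0$ on. It therefore suffices to take $\tau_0$ small and then $w$ small.

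**Theorem 1.** *Consider (4) and (5) under Assumption 1 with $\varepsilon\le c$. Let $\hat{\boldsymbol T}(0)\in\mathbb{SE}(3)$ be arbitrary, let the envelopes satisfy $|\boldsymbol e_i(\boldsymbol S_0)|<\xi_i(0)$, and choose $w,\tau_0$ by (16). Then the filter (11)–(15) is defined for all $t\ge0$, its output is a locally Lipschitz curve in $\mathbb{SE}(3)$, and the following hold.*

*(i) For every motion, $|\boldsymbol e_i(t)|<\xi_i(t)+C(\bar b+\varepsilon)$ for $t\ge0$, and $\|\beta\|\le C\sqrt\varepsilon$ for $t\ge1$.*

*(ii) Let $\varepsilon=0$. If $\Omega$ is not confined to a line on $[0,k]$, then all bias estimates are exact for $t\ge k$, and $\hat{\boldsymbol T}=\boldsymbol T$ for $t\ge k+1$. If $B=0$ and $b_L=0$, this holds with $k=1$ for every motion, and $|\boldsymbol e_i(t)|<\xi_i(t)$ for all $t\ge0$.*

*(iii) If $\sigma_j\ge\sigma>0$ for one index $j$ and $\varepsilon\le c\sigma$, then for all $t\ge j+1$,*

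$$\begin{aligned}\boldsymbol e_1(t)&<\xi_1(t)+C\,\frac\varepsilon\sigma, & \|D\|+\|\gamma\|&\le C\,\frac\varepsilon\sigma,\\ |\boldsymbol e_i(t)|&<\xi_i(t)+C\,\frac\varepsilon\sigma\,\Gamma(t)\quad(i=2,3,4), & \|d\|&\le C\,\frac\varepsilon\sigma\,\Gamma(t),\\ & & \|\beta\|&\le C\,\varepsilon\,\Gamma(t).\end{aligned} \tag{17}$$

*In (17), each $\xi_i(t)$ may be replaced by $2w$.*

The second half of (ii) is the setting of [1]. There it removes the exceptional initial conditions, adds identification of the velocity biases, and replaces asymptotic convergence by exact convergence within two update periods. Since (ii) is proved on finite intervals, it needs only locally bounded velocities. The constants in (i) and (iii) do not depend on the biases, the envelopes or the initial estimate.

**Proof.** The updates exist by Lemma 2. On $[k,k+1)$, both $R_c$ and $x_c$ are Lipschitz. Write $\dot R_c=R_c[\Omega_c]_\times$. From (1) and (14),

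$$\begin{aligned}\frac d{dt}\|Q\|_I&=\tfrac12\mathbf{vex}(\mathcal P_a(Q))^\top(\Omega_m-\hat b_\Omega-\Omega_c)-\frac{2k_w\|Q\|_I(1-\|Q\|_I)}{w^2-\|Q\|_I},\\ \frac d{dt}\frac{\|\tilde x\|^2}2&=\tilde x^\top\big(V_m-\hat b_V-(\Omega_m-\hat b_\Omega)\times x_c-\dot x_c\big)-\frac{k_w\|\tilde x\|^2}{w^2-\|\tilde x\|^2}.\end{aligned}$$

In each line the first term is bounded on the interval, while the second tends to $-\infty$ at the barrier. Starting from zero, $\|Q\|_I$ and $\|\tilde x\|^2$ therefore stay below $w^2$ by a positive margin. So (14) has a unique solution with bounded corrections on the whole interval, and by (3),

$$|\boldsymbol T_f\boldsymbol T_c^{-1}|_R<w,\qquad |\boldsymbol T_f\boldsymbol T_c^{-1}|_P<w. \tag{18}$$

By (15), the output is Lipschitz on each interval and continuous at the updates.

Next consider the reconstruction. Before $R_c$ is held, $R_c^\top U$ is a nearest matrix to $X_c=X+D+N$ among those with orthonormal columns. Hence $\|R_c^\top U-X\|\le2\|D+N\|$, and taking cross products of the columns gives $\|R_c-R\|\lesssim\|D\|+\varepsilon$. If $R_c$ is held, then $\|D\|+\varepsilon\gtrsim1$, and the same bound is trivial. Since $R^\top P=R^\top p-z$, the suprema over $[k,k+1)$ satisfy

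$$\Delta_k^R:=\sup|\boldsymbol T_c\boldsymbol T^{-1}|_R\lesssim\|D\|+\varepsilon,\qquad \Delta_k^P:=\sup|\boldsymbol T_c\boldsymbol T^{-1}|_P\lesssim\|D\|+\|d\|+\varepsilon. \tag{19}$$

Let $\Delta_k$ mean $\Delta_k^R$ for $i=1$ and $\Delta_k^P$ otherwise. The factorization $\hat{\boldsymbol T}\boldsymbol T^{-1}=\boldsymbol S(\boldsymbol T_f\boldsymbol T_c^{-1})(\boldsymbol T_c\boldsymbol T^{-1})$ gives

$$|\boldsymbol e_i(t)|<|\boldsymbol e_i(\boldsymbol S(t))|+w+\Delta_k.$$

For $k=0$, (16) bounds this by $\xi_i(t)+\Delta_0$.

For $k\ge1$, the previous offset has vanished by time $k$, so $\boldsymbol S_k=\boldsymbol T_f(k^-)\boldsymbol T_c(k)^{-1}$. Inserting $\boldsymbol T_c(k^-)$ and $\boldsymbol T(k)$ into this product gives $|\boldsymbol e_i(\boldsymbol S(t))|\le w+\Delta_{k-1}+\Delta_k$. Therefore

$$|\boldsymbol e_i(t)|<2w+\Delta_{k-1}+2\Delta_k,\qquad 2w\le\xi_i(t). \tag{20}$$

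Part (i) follows from (19), (20) and Lemma 2(a). Part (iii) follows from Lemma 2(c) applied at $k-1$ and $k$, because $k-1\ge\max\{j,t/3\}$ when $t\in[k,k+1)$ and $k\ge j+1$.

For (ii), Lemma 2(b) makes all updates from $k$ on exact. Then $\boldsymbol T_c=\boldsymbol T$, and the true pose solves (14) with zero corrections. By uniqueness, $\boldsymbol T_f=\boldsymbol T$ for $t\ge k$. The offset is the identity from $k+1$ on, so $\hat{\boldsymbol T}=\boldsymbol T$ there. If $B=0$ and $b_L=0$, then also $\boldsymbol T_c=\boldsymbol T$ on $[0,1)$. Every $\Delta_k$ is then zero, and the envelopes hold at all times. ∎

**Remark 2.** The filter has resets and makes a discrete choice at half turns. Its global convergence is therefore consistent with the topological obstruction for continuous observers discussed in [4].

### C. Simplified Steps of the Filter

**Step 1.** Select the update period, $\bar b$, $k_w$ and the envelopes. Compute $\boldsymbol S_0$ and choose $w,\tau_0$ by (16).

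**Step 2.** Between updates, evaluate (13)–(15) and accumulate the coefficients of (7) and (12).

**Step 3.** At an update, retain the best window so far and solve the two calibration problems.

**Step 4.** Reset $\boldsymbol T_f$, compute $\boldsymbol S_k$, and return to Step 2.

## V. Limits of Achievable Performance

An estimator is now any map from the measurements on $[0,t]$ to estimates of $\boldsymbol T(t)$ and the biases. It may know $\varepsilon$, $\sigma$, $\omega$ and $r$.

**Theorem 2.** *(i) Let $\varepsilon=0$, and let $\Omega\times v$ be almost everywhere constant on a finite or infinite interval, with $\|v\|=1$. For every $\mu\in\mathbb R$, the motion $(R,P+\mu Rv)$, with landmark bias $b_L+\mu v$ and a suitable constant velocity bias, produces the same measurements on that interval.*

*(ii) Let $\bar b\ge1$, $t\ge1$, $0<\sigma\le c$ and $0<\varepsilon\le c\sigma$. For every estimator and each of the six errors listed below, there are a motion, biases and noises satisfying Assumption 1, with $\sigma_j\ge\sigma$ for all $j$, for which that error at time $t$ is at least $c\min\{1,\text{order}\}$.*

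| Error | Order |
|---|---|
| $\Vert\tilde R\Vert_I^{1/2}$, $\Vert D\Vert$, $\Vert\gamma\Vert$ | $\varepsilon/\sigma$ |
| $\Vert\beta\Vert$ | $\varepsilon\Gamma(t)$ |
| $\Vert\tilde P\Vert$, $\Vert d\Vert$ | $\varepsilon\Gamma(t)/\sigma$ |

Part (i) shows that the motion condition in Theorem 1(ii) is necessary when the landmark bias is unknown. Part (ii) matches every excess term in (17) while that term is below one.

**Proof.** For (i), the displaced motion has $z'=z-\mu v$ and $V'=V+\mu\,\Omega\times v$. Both differences are constant and are absorbed by the biases.

For (ii), specify a motion by $(R,z)$ and define $V$ by (6). Suppose that, for two motions, each of $X'-X$, $z'-z$, $\Omega'-\Omega$ and $V'-V$ stays within $\varepsilon$ of a constant on $[0,t]$. Give the first motion no bias or noise. Give the second the negatives of these constants as biases, and the negatives of the remainders as noises, held constant after $t$. The measurements then coincide on $[0,t]$. By the triangle inequality, any estimator errs on one of the two motions by at least half the distance between the quantities being estimated.

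Let $g(s)=u_1\cos2\pi s+u_2\sin2\pi s$. Since $\dot g$ is periodic and traces a circle, there is an absolute constant $K$ for which $-K\sigma\dot g$ has excitation $2\sigma$ on every window. Put $\eta=c_0\varepsilon/\sigma$, with $c_0$ small enough that all $O(\eta\sigma)$ terms below are at most $\varepsilon$.

*First pair.* Take $\Omega=\frac\omega2u_3-K\sigma\dot g$, $R'=R$, $z=0$ and $z'=\eta u_1$. Then

$$V'-V=-\eta\,\Omega\times u_1=-\tfrac{\eta\omega}2u_2+O(\eta\sigma).$$

The positions and the landmark biases differ by $\eta$, and the translational velocity biases differ by $\eta\omega/2$. On the same motion, a gyro bias of size $\varepsilon$ can also be cancelled by constant noise.

*Second pair.* Put $\lambda=\sqrt\sigma/t$ and

$$W=\exp(K\sigma[g(s)]_\times),\qquad A=\exp(-\lambda s[u_1]_\times),\qquad Z=\exp(\eta[u_3]_\times).$$

Define $R^\top=WA$ and $R'^\top=WZA$. Writing $\dot W=-[\Omega_W]_\times W$, we have $\Omega_W=-K\sigma\dot g+O(\sigma^2)$ and

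$$\Omega=\Omega_W+\lambda Wu_1,\qquad \Omega'=\Omega_W+\lambda WZu_1.$$

Each angular velocity equals $-K\sigma\dot g$ plus a constant plus $O(\sigma^{3/2})$, and each has norm $O(\sqrt\sigma)$. For small $\sigma$, both are bounded by $\omega$ and have excitation at least $\sigma$ on every window.

For $s\le t$, we have $A=\mathbf I_3-\lambda s[u_1]_\times+O(\sigma)$. Also $[u_1]_\times U=[0,u_3]$ and $(Z-\mathbf I_3)u_3=0$. Hence

$$X'-X=(Z-\mathbf I_3)U+O(\eta\sigma),\qquad \Omega'-\Omega=\beta_0+O(\eta\sigma),$$

where $\beta_0=\lambda(Z-\mathbf I_3)u_1$ has norm of order $\lambda\eta$.

Now put

$$\mu=c_0\min\{1/\sigma,\,1/\|\beta_0\|\},\qquad z=\mu(\Omega'-\lambda Zu_1),\qquad z'=z+\mu\beta_0.$$

Then $\|z\|,\|z'\|=O(c_0)$, so the range and bias bounds hold for small $c_0$. Moreover,

$$V'-V=-(\Omega'-\Omega)\times z-\mu\,\Omega'\times\beta_0=\mu\lambda\,\beta_0\times Zu_1+O(\eta\sigma).$$

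The two motions are thus indistinguishable on $[0,t]$. Their attitudes and vector biases differ by order $\eta$, and their gyro biases by order $\varepsilon/(t\sqrt\sigma)$. Their landmark biases differ by

$$\mu\|\beta_0\|\gtrsim\min\{1,\varepsilon/(t\sigma^{3/2})\}.$$

By (3), their position distance is at least $\mu\|\beta_0\|-C\eta$.

For each error, take the better of the available pairs. For the position, use $\max\{\eta,\mu\|\beta_0\|-C\eta\}\gtrsim\eta+\mu\|\beta_0\|$. This gives all six bounds. ∎

## VI. Conclusion

Prescribed-performance pose estimation on $\mathbb{SE}(3)$ has been extended to the case in which every sensor has an unknown constant bias. Without noise, the filter is exact after finite time under a motion condition that is also necessary. With small bounded noise, its errors have the best possible order in noise, excitation and time, in the range covered by Theorem 2.

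The lower bounds in Theorem 2(ii) concern two vectors and one landmark, and additional sensors may permit better accuracy. With noise, the guarantees rely on global solution of a nine-variable polynomial problem. Drifting biases are not treated.

## Appendix A: Proof of Lemma 1

The singular values of $U+RD$ lie within $\eta$ of one. Hence there is $E\in\mathbb{SO}(3)$ such that $F=(E-\mathbf I_3)U$ satisfies $F=RD+O(\eta)$. Consequently,

$$F^\top F=D^\top D+O(\eta(\delta+\eta)).$$

Let $(q_0,q)$ be a unit quaternion of $E$, and put $\zeta=q_1+\mathrm iq_2$. Then

$$F=(2q_0[q]_\times+2[q]_\times^2)U,\qquad F^\top F=4\Big(\|q\|^2\mathbf I_2-\begin{bmatrix}q_1\\q_2\end{bmatrix}\begin{bmatrix}q_1&q_2\end{bmatrix}\Big). \tag{21}$$

The singular values of $F$ are therefore $2\|q\|$ and $2|q_3|$.

For a symmetric $2\times2$ matrix $A$, let $\Lambda(A)=(A_{22}-A_{11}-2\mathrm iA_{12})/4$. Then $\Lambda(F^\top F)=\zeta^2$. Choose complex numbers with $\zeta_*^2=\Lambda(D^\top D)$ and $q_*^2=1-\delta^2/4$. They satisfy $|\zeta_*|^2=(\delta^2-\delta_2^2)/4$ and $|q_*|=\kappa$. Since singular values are 1-Lipschitz,

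$$\big||q_3|-\delta_2/2\big|\lesssim\eta,\qquad |\zeta^2-\zeta_*^2|+|q_0^2-q_*^2|\lesssim\eta(\delta+\eta).$$

For complex numbers $x$ and $x_*$, the quantity $\min_\pm|x\pm x_*|$ is at most $|x^2-x_*^2|^{1/2}$. When $x_*\ne0$, it is also at most $|x^2-x_*^2|/|x_*|$.

By the first of these bounds, $(q_0,\zeta,q_3)$ lies within $O(\eta+\sqrt{\eta\delta})$ of one of the eight points $(\pm\mathrm{Re}\,q_*,\pm\zeta_*,\pm\delta_2/2)$. Let $\mathcal Z$ consist of their images under the first formula in (21). That formula is Lipschitz on bounded sets, which proves (9).

Now let $\delta_2\le\delta/2$ and $\kappa>0$. If $\eta\ge\delta$, then (9) is already $O(\eta)$, and $\kappa\lesssim1$. If $\eta<\delta$, use the second bound together with $|\zeta_*|\ge\sqrt3\,\delta/4$. It gives errors $O(\eta)$ in $\zeta$ and $O(\eta/\kappa)$ in $q_0$. ∎

## Appendix B: Proof of Lemma 2

Let $I=I_{j_k}$ and $\phi(t)=6(t-j_k+1)(j_k-t)$. This weight vanishes at the ends of $I$ and has integral one. Put $M=X+D$ and $\Phi=\Psi-N$, and let $\delta\ge\delta_2$ be the singular values of $D$. Substituting (5) and (6) into (11) gives

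$$\dot\Phi+\Psi=[\Omega]_\times D+[\beta]_\times M+O\big(\varepsilon(1+\delta+\|\beta\|)\big), \tag{22}$$

$$\tfrac d{dt}(\psi-n_L)+\psi=\Omega\times d+\beta\times(z+d)+\gamma+O\big(\varepsilon(1+\|\beta\|+\|d\|)\big). \tag{23}$$

**Step 1: Preliminary bounds.** At the true parameters, (22) gives $\dot\Phi+\Phi=O(\varepsilon)$ with $\Phi(0)=O(\varepsilon)$. So $\Psi$ and $G$ are $O(\varepsilon)$ at all times, and the first cost is $O(\varepsilon^2)$.

Consider any feasible point of cost $O(\varepsilon^2)$. Then $G=O(\varepsilon)$ on at least half of $I$. It follows that $\delta\lesssim1$, and that the smaller singular value of $M$ is at least $1/2$ on that half.

Take the inner product of (22) with $\phi[\beta]_\times M$ and integrate over $I$. Integrate the $\dot\Phi$ term by parts, using that $\dot M$ is bounded. By (2),

$$\|\beta\|^2\lesssim\|\beta\|(\delta+\varepsilon+\varepsilon\|\beta\|).$$

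For small $\varepsilon$ this yields

$$\|\beta\|\lesssim\delta+\varepsilon\lesssim1. \tag{24}$$

The relevant sublevel set is thus compact, and the first minimum is attained. The second cost is a nonnegative quadratic. Eliminating $\hat b_V$ leaves a nonnegative quadratic on a closed ball or on $\mathbb R^3$, so its minimum is attained too. Both sets of minimizers are closed and the tie rules can be met. Comparison with $d=\gamma=0$ in (23) gives

$$J_k(\psi)\lesssim(\varepsilon+\|\beta\|)^2. \tag{25}$$

Set $a(t)=\|\Psi\|+\|G\|+\varepsilon$. Its root mean square is $O(\varepsilon)$ both on $I$ and on $[0,k]$. We have $\Phi=O(a)$ and

$$[\Omega]_\times D+[\beta]_\times M=\dot\Phi+O(a),\qquad M^\top M=\mathbf I_2+O(a). \tag{26}$$

Therefore $H=R(D-\Phi)$ satisfies

$$H=RD+O(a),\qquad \dot H=-R[\beta]_\times M+O(a). \tag{27}$$

**Step 2: A drift estimate.** We claim that there is $c_1>0$ with the following property. Let $I'$ be an interval of length $m$ on which $\|R(t)-R(t')\|\le c_1$, and on which the root mean square of $a$ is at most $\rho\le c_1$. Then

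$$m\|\beta\|\lesssim m\rho+h(\rho) \tag{28}$$

for either function $h$ that Lemma 1 provides.

To prove this, assume $\beta\ne0$ and choose $t_0\in I'$ with $a(t_0)\le\rho$. Put $\mathcal V=-R[\beta]_\times M$. For small $c_1$, (2) and (26) give $\|\mathcal V(t_0)\|\ge\|\beta\|/2$, while $\|\mathcal V(t)-\mathcal V(t_0)\|\le\|\beta\|/4$ on $I'$. Let $\mathcal U=\mathcal V(t_0)/\|\mathcal V(t_0)\|$ and

$$f(t)=\langle H(t_0),\mathcal U\rangle+\int_{t_0}^t\langle\mathcal V,\mathcal U\rangle.$$

Then $\dot f\ge\|\beta\|/4$, and (27) gives $\langle RD,\mathcal U\rangle=f+O(a+m\rho)$.

For each $Z\in\mathcal Z$, the times at which $|f-\langle Z,\mathcal U\rangle|\le m\|\beta\|/128$ have measure at most $m/16$. These sets together have measure at most $m/2$. The set where $a>2\rho$ has measure at most $m/4$. At a time outside all of them, (26) and Lemma 1 give $m\|\beta\|/128\lesssim m\rho+\rho+h(\rho)$. Since $h(\rho)\gtrsim\rho$, this is (28).

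**Step 3: Parts (a) and (b).** Since $\|\Omega\|\le\omega$, the estimate (28) applies on a subinterval of $I$ of fixed length, with $\rho\lesssim\varepsilon$. Thus

$$\|\beta\|\lesssim\varepsilon+\sqrt{\varepsilon\delta},\qquad\text{and}\qquad \kappa\|\beta\|\lesssim\varepsilon\ \text{ if }\delta_2\le\delta/2. \tag{29}$$

Together with the constraints on $\hat B$ and $\hat b_L$, this proves (a).

If $\varepsilon=0$, then $\beta=0$ by (29), and all residuals vanish on $[0,k]$ by Step 1 and (25). Equations (22) and (23) become $[\Omega]_\times D=0$ and $\Omega\times d+\gamma=0$. If $\Omega$ is not confined to a line, they force $D=0$ and $d=\gamma=0$. If instead $B=0$ and $b_L=0$, the tie rules give $D=0$ and $d=0$, and then $\gamma=0$. This proves (b).

**Step 4: The vector biases.** From here on, assume the hypotheses of (c). The selected window has $\sigma_{j_k}\ge\sigma-2\varepsilon\ge\sigma/2$. We show that $\sigma\delta\lesssim\varepsilon$. Since $\sigma\le\omega$, we may assume $\delta>\varepsilon$. Then $\|\beta\|\lesssim\delta$ by (24), and $\|\beta\|^2\lesssim\varepsilon\delta$ by (29).

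Choose a unit vector $v\in\mathbb R^2$ with $\|Dv\|=\delta$, and let $\nu$ be the $L^2(I)$ distance from $Xv$ to the constants. Multiply the first relation in (26) by $v$ and apply (7) and (8):

$$\sigma\delta\lesssim\varepsilon+\|\beta\|\nu.$$

It remains to show that $\|\beta\|\nu\lesssim\varepsilon$.

If $\delta_2>\delta/2$, choose $t'\in I$ with $a(t')\lesssim\varepsilon$. By (2) and (27), $\delta\|R(t)-R(t')\|\lesssim\|\beta\|+a(t)$ on $I$. Hence

$$\|\beta\|\nu\lesssim\|\beta\|(\|\beta\|+\varepsilon)/\delta\lesssim\varepsilon.$$

If $\delta_2\le\delta/2$, the relation $\|Xv+Dv\|^2=1+O(a)$ gives

$$\|Xv+\tfrac12Dv\|^2=1-\delta^2/4+O(a).$$

So $\nu\lesssim\kappa+\sqrt\varepsilon$. By (29) and (a), again $\|\beta\|\nu\lesssim\varepsilon$.

Thus $\delta\lesssim\varepsilon/\sigma$. In particular, $\delta\le1$ once $c$ is small.

**Step 5: The gyro bias.** We show that

$$\|\beta\|\lesssim\varepsilon+\sqrt{\varepsilon\delta}/k, \tag{30}$$

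which by Step 4 gives $\|\beta\|\lesssim\varepsilon\Gamma(k)$. We use a small constant $c_2$ and then a large constant $L$. There is nothing to prove if $\|\beta\|\le L\varepsilon$, so assume the opposite. Since $\kappa\ge\sqrt3/2$, (29) implies for large $L$ that

$$\delta_2>\delta/2,\qquad \|\beta\|^2\lesssim\varepsilon\delta. \tag{31}$$

In particular, $\delta/\|\beta\|\gtrsim L$ and $\delta/\varepsilon\gtrsim L^2$.

Put $m=\min\{k,c_2\delta/\|\beta\|\}$, which is at least one for large $L$. The interval $[0,k]$ contains at least $k/(2m)$ nonoverlapping intervals of length $m$. On one of them, $I'$, the root mean square $\rho$ of $a$ is $O(\varepsilon)$.

We check that Step 2 applies on $I'$. Fix a constant $m_1\le1$ such that $R$ moves by at most $c_1/4$ in time $m_1$. Since $\int_{I'}a\le m\rho$, every point of $I'$ lies within $m_1$ of a point of $I'$ where $a\le m\rho/m_1$. For two such points $t,t'$, relations (2), (27) and (31) give

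$$\delta\|R(t)-R(t')\|\lesssim m\|\beta\|+m\rho\lesssim c_2\delta.$$

For small $c_2$, the oscillation of $R$ on $I'$ is therefore at most $c_1$.

Now (28) gives $m\|\beta\|\lesssim m\varepsilon+\sqrt{\varepsilon\delta}$. For large $L$, the first term on the right is absorbed by the left side, leaving

$$m\|\beta\|\lesssim\sqrt{\varepsilon\delta}.$$

If $m=c_2\delta/\|\beta\|$, this would give $\delta/\varepsilon\lesssim c_2^{-2}$, which is false for large $L$. Hence $m=k$, and (30) follows.

**Step 6: The landmark and translational velocity biases.** Apply $|\cdot|_{j_k}$ to (23). The constant $\beta\times d+\gamma$ drops out, and (8) and (25) give

$$\sigma\|d\|\lesssim\varepsilon+\|\beta\|+\varepsilon\|d\|.$$

Since $\varepsilon\le c\sigma$, the last term is absorbed, and

$$\|d\|\lesssim(\varepsilon+\|\beta\|)/\sigma\lesssim\varepsilon\Gamma(k)/\sigma.$$

Finally, integrate (23) against $\phi$, by parts in the derivative term. With $\bar\Omega=\int_I\phi\,\Omega$,

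$$\|\gamma\|\lesssim(\varepsilon+\|\beta\|)(1+\|d\|)+\|\bar\Omega\|\|d\|\lesssim\frac{\varepsilon+\|\bar\Omega\|\|\beta\|}\sigma.$$

The second inequality uses $\|\beta\|^2\lesssim\varepsilon$ and $\|\beta\|\lesssim\varepsilon/\sqrt\sigma\lesssim\varepsilon/\sigma$.

If $\|\beta\|\le L\varepsilon$, then $\|\bar\Omega\|\|\beta\|\lesssim\varepsilon$. Otherwise (31) holds. Integrating the first relation in (26) against $\phi$ and using (2) then gives $\delta\|\bar\Omega\|\lesssim\|\beta\|$. Hence $\|\bar\Omega\|\|\beta\|\lesssim\|\beta\|^2/\delta\lesssim\varepsilon$. In both cases $\|\gamma\|\lesssim\varepsilon/\sigma$, which completes (c). ∎
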